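# Twin Networks for Quantum Causal Models: Post-Quantum Separations without Quantum Separations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure may separate quantum theory from classical probability, and it may separate generalized probabilistic theories (GPTs) from quantum theory. Wolfe, Spekkens and Fritz asked which structures do which. We show that the second separation can occur without the first. The reason is that twin networks, which classically rely on copying the latent variables, partly survive in quantum theory. In any quantum causal model on any causal structure, the outcomes of two interventions have a joint distribution in which equal causes produce equal effects. This fails for three interventions, and in GPTs it already fails for two. We obtain an explicit and complete description of the quantum set for every causal structure with a binary instrument and a global confounder, and this set equals the classical one. A no-signalling box violates the description with five binary observed variables, and larger examples approach the algebraic maximum. Conversely, if the latent nodes are roots and no observed node has two latent parents, then every quantum–classical separation is accompanied by a GPT–quantum separation, whatever the cardinalities. The existence of a GPT–quantum separation is therefore decidable for such structures. Finally, we classify all trials with several treatments and responses.

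## I. Introduction

The latent nodes of a causal structure $G$ can be classical variables, quantum systems, or systems of a generalized probabilistic theory [1]. These choices give three nested sets of observed distributions,
$$\mathcal C(G)\subseteq\mathcal Q(G)\subseteq\mathcal G(G).$$
We say that $G$ has a **quantum–classical separation** if the first inclusion is strict, and a **GPT–quantum separation** if the second is.

Wolfe, Spekkens and Fritz [2, Sec. V D] proposed sorting causal structures by the separations they have. They also asked for inequalities that hold in quantum theory and fail in some GPT. Their inflation technique seemed unable to supply these. An inflation without fan-out gives inequalities valid in every GPT, while one with fan-out copies latent systems, which quantum theory forbids. Quantum inflation [3] later addressed this second question with semidefinite relaxations, but it does not answer the first.

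In all settled cases known to us, the two separations occur together or not at all. The Bell scenario has both [4–6]. The instrumental scenario has neither when all variables are binary [1, 7], and both when the instrument has three values [8–10]. With unrestricted cardinalities, every structure on at most six nodes that has post-quantum correlations also has nonclassical quantum correlations [11]. Pozas-Kerstjens *et al.* [12] found post-quantum correlations in the binary Triangle scenario, but did not determine whether its quantum and classical sets differ. Some individual Bell inequalities have only post-quantum violations [13], but quantum theory violates other inequalities of the same scenarios.

We here prove that the two separations are not equivalent, and that for a large class of structures one implies the other. As is allowed in [2], the cardinalities of the observed variables count as part of the structure.

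Our tool is the **twin network** of Balke and Pearl [14], in which two copies of the observed variables share the same latent causes. Although this is an inflation with fan-out, its consistency constraints hold in every quantum causal model (Theorem 5). They are complete when there is a binary instrument and a global confounder, so that $\mathcal C=\mathcal Q$ for all such structures (Corollary 8). Some of these structures nevertheless have $\mathcal Q\ne\mathcal G$. In the other direction, $\mathcal C\neq\mathcal Q$ implies $\mathcal Q\neq\mathcal G$ for all *singly confounded* structures (Theorem 11). These include the Bell and instrumental scenarios, and are the structures whose classical constraints are derived in [15].

The ingredients have precedents.

- The orthogonality argument is that of local orthogonality [16].
- The coupling criterion is Strassen's [17]. Aaronson [18] used maximum flows in a similar way to define hidden-variable dynamics.
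- Classical and quantum sets are known to agree on perfect exclusivity graphs [19, 20]. Poderini *et al.* [21] applied such graphs to the instrumental scenario, and theirs is the closest earlier work.
- Our smallest example embeds the "guess your neighbour's input" inequality [13] in a structure where no inequality has a quantum violation.
- Lemma 9 extends the theorem that nonlocal vertices of no-signalling polytopes are not quantum [22] to the projections of these polytopes that arise in causal inference.

We do not solve the classification problem in full. Theorem 11 does not cover structures such as the Triangle. Our examples of $\mathcal C=\mathcal Q\neq\mathcal G$ also need one variable to be binary, which is unavoidable among singly confounded structures (Proposition 12).

## II. Basic Definitions of Causal Models and Separations

A **causal structure** is a directed acyclic graph whose nodes are observed or latent, with a finite cardinality of at least two for each observed node. We write $x$ for an assignment of values to the observed nodes, and $x_S$ for its restriction to a set $S$. For an observed node $v$, let $\mathrm{pa}(v)$ be the set of other observed nodes having a directed path to $v$ with only latent intermediate nodes. When all latent nodes are roots, these are simply the observed parents of $v$.

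We use the classical, quantum and GPT causal models of [1]. In a quantum model, edges leaving latent nodes carry quantum systems. Each latent node applies a channel to its incoming systems, and each observed node measures its incoming systems and broadcasts the result. The channel or measurement may depend on the values of the node's observed parents.

**Definition 1.** A causal structure is **singly confounded** if its latent nodes are roots and each observed node has at most one latent parent. A **district** is the set of children of a latent node, or a single observed node with no latent parent. The **inputs** of a district are the observed parents of its members that lie outside it.

Models on such structures have an elementary description. A **box** for a district $D$ is a conditional distribution $N(a|s)$. Here $a=(a_v)_{v\in D}$ lists a value for each node, and $s=(s_v)_{v\in D}$ lists, separately for each node, a value of $\mathrm{pa}(v)$. We require **no-signalling**: for each $v$, the sum $\sum_{a_v}N(a|s)$ does not depend on $s_v$.

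A box is *classical* if it is a mixture of deterministic boxes $a_v=f_v(s_v)$. It is *quantum* if
$$N(a|s)=\Big\langle\psi\Big|\prod_{v\in D}\Pi_v(a_v|s_v)\Big|\psi\Big\rangle\tag{1}$$
for a unit vector $\psi$ and projective measurements on separate tensor factors. Every GPT source gives a box [1], and a single GPT realizes all boxes [23].

Feeding each node the actual values of its parents turns a box into a **kernel**,
$$K(x_D|z)=N\big(x_D\,\big|\,(x_{\mathrm{pa}(v)})_{v\in D}\big),\tag{2}$$
where $z$ denotes the values of the inputs. We write $\mathcal K_{\mathcal C}(D)\subseteq\mathcal K_{\mathcal Q}(D)\subseteq\mathcal K_{\mathcal G}(D)$ for the kernels of classical, quantum and arbitrary boxes. Since Eq. (2) is linear in $N$, the last set is a polytope. Different districts have independent sources, so in each theory the compatible distributions are exactly the products
$$P(x)=\prod_D K_D\tag{3}$$
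of kernels from that theory.

A **$k$-arm structure** has an observed root $Z$ of cardinality $k$, called the instrument, and a single latent node $\Lambda$. This latent node is a root and is a parent of every observed node except $Z$. The edges among the observed nodes and the other cardinalities are arbitrary.

## III. Twin Networks for Quantum Causal Inference

### A. Worlds and Clashes

In this section the causal structure is arbitrary. A **world** is an intervention that fixes the values of some set of observed nodes, possibly empty. Those nodes discard whatever they receive. An **outcome** of the world is an assignment $x$ that agrees with the fixed values. A causal model defines a distribution on the outcomes of each world. Conditioning on an observed root has the same effect as fixing it, so passive observation can reveal several worlds.

**Definition 2.** Outcomes $x$ and $y$ of two worlds **clash** if there is an observed node $v$, fixed in neither world, such that
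$$x_{\mathrm{pa}(v)}=y_{\mathrm{pa}(v)}\qquad\text{and}\qquad x_v\neq y_v .$$
A **twin distribution** for two worlds is a joint distribution of their outcomes that has the correct marginals and gives probability zero to clashing pairs.

Classically, twin distributions always exist. One moves all randomness into latent roots and runs both worlds on the same values of these roots. The consistency requirement in Definition 2 supplements the marginal problem of [2], and is closely related to the counterfactual unpacking used in [24]. We impose no independence relations across the two worlds.

This marginal problem has an explicit solution. Call two sets of outcomes $A$ and $B$ **opposed** if every element of $A$ clashes with every element of $B$.

**Lemma 3.** *Two worlds with distributions $P$ and $P'$ have a twin distribution if and only if*
$$P(A)+P'(B)\le 1\qquad\text{for all opposed sets }A,B.\tag{4}$$

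*Proof.* Build a network with an arc of capacity $P(x)$ from a source to each outcome $x$ of the first world, and an arc of capacity $P'(y)$ from each outcome $y$ of the second world to a sink. Add an arc $x\to y$ of infinite capacity whenever $x$ and $y$ do not clash. Twin distributions are the flows of value one.

Given a cut, let $A$ consist of the $x$ on the source side, and $B$ of the $y$ on the sink side. The cut has finite capacity exactly when $A$ and $B$ are opposed, and its capacity is then $2-P(A)-P'(B)$. The max-flow min-cut theorem completes the proof. ∎

We call (4) the **twin inequalities**. They are of Hardy type in the sense of [2], since each follows from an implication: if the first world yields $A$, then the second does not yield $B$. One maximum-flow computation checks all of them.

### B. Validity in Quantum Theory

A quantum model cannot run two worlds on the same latent systems. The following lemma, proved in Appendix A, takes the place of that construction.

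**Lemma 4.** *Every quantum causal model admits a unit vector $\psi$ and projective measurements $\Pi_v(\,\cdot\,|s)$ on one Hilbert space, one for each observed node $v$ and each value $s$ of $\mathrm{pa}(v)$, with two properties.*

1. *For each assignment $x$, the projectors $\Pi_v(x_v|x_{\mathrm{pa}(v)})$ commute.*
2. *In a world that fixes the set $I$, the outcome $x$ has probability $\langle\psi|E_x|\psi\rangle$, where*
$$E_x=\prod_{v\notin I}\Pi_v(x_v|x_{\mathrm{pa}(v)}).$$

**Theorem 5.** *In every quantum causal model on every causal structure, any two worlds have a twin distribution.*

*Proof.* Let $E_x$ and $E'_y$ be the projectors that Lemma 4 assigns to the outcomes of the two worlds. Suppose that $x$ and $y$ clash at $v$, with common parent value $s$. Then
$$E_xE'_y=E_x\,\Pi_v(x_v|s)\,\Pi_v(y_v|s)\,E'_y=0 .$$
Two distinct outcomes of the *same* world also clash, at the first node in a topological order where they differ. Their projectors are therefore orthogonal as well.

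For opposed sets $A$ and $B$, it follows that $\sum_{x\in A}E_x+\sum_{y\in B}E'_y$ is a sum of mutually orthogonal projectors. Its expectation is at most one. This is (4), and Lemma 3 applies. ∎

### C. Witnessing Post-Quantum Correlations

**Example 1 (The instrumental inequality).** Take the two-arm structure $Z\to U\to V$ and the worlds $Z=0$ and $Z=1$. Fix a value $u$ and a set $S$ of values of $V$. The events $\{U=u,V\in S\}$ and $\{U=u,V\notin S\}$ are opposed. Maximizing over $S$ in (4) gives Pearl's inequality $\sum_v\max_zP(u,v|z)\le1$ [7]. This twin inequality holds in every GPT [1].

**Example 2 (Violation of a twin inequality in the Crossed trial).** The **Crossed trial** is the two-arm structure with binary observed nodes $Z,U,U',V,W$ and observed edges
$$Z\to U,\qquad Z\to U',\qquad U\to U',\qquad U\to V,\qquad U'\to W .$$
One may think of two treatments, each of which acts on its own response. Consider the event $\{U=U',\,V=W=0\}$ in the world $Z=0$, and the event $\{U\ne U',\,V=W=1\}$ in the world $Z=1$. An outcome from the first and an outcome from the second agree either on $U$ or on $U'$. They therefore clash at $V$ or at $W$. By Theorem 5, every quantum model satisfies
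$$P(U{=}U',\,V{=}W{=}0\mid Z{=}0)+P(U{\ne}U',\,V{=}W{=}1\mid Z{=}1)\le1 .\tag{5}$$

Now let $U'$ output $U\oplus Z$. Let $U,V,W$, whose parents take the values $z,s,t$ respectively, share
$$N(u,v,w|z,s,t)=\tfrac1{24}\Big[3+(-1)^{u+v+z+s}+(-1)^{u+w+t}+(-1)^{v+w}+2\,\delta_{s\oplus t,\,z}\,(-1)^{u+v+w+s}\Big].\tag{6}$$

We check that this is a box. The first three signs have product $(-1)^{z+s+t}$. If $s\oplus t=z$, their sum is $3$ or $-1$. Otherwise their sum is $1$ or $-3$, and the last term is absent. In both cases $N\geq0$. Summing over $u$, $v$ or $w$ removes every term containing $z$, $s$ or $t$ respectively, and summing over all three gives one.

In the trial we have $s=u$ and $t=u\oplus z$. When $v=w=z$, every sign in (6) is positive, so $N=1/3$ for each value of $u$. Both terms of (5) equal $2/3$, and the left-hand side is $4/3$. Up to a relabelling, the four entries of $N$ used here form the inequality of [13].

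The violation can be made almost maximal. Take $n$ copies of $U,U',V,W$, all attached to the same $Z$ and $\Lambda$, and use $n$ independent boxes. In each world, consider the event that more than half of the copies realize the corresponding event in (5). Two majorities intersect, so these events are opposed. By Hoeffding's inequality, their probabilities sum to at least
$$2-2e^{-n/18},\tag{7}$$
while the quantum bound is still one.

**Example 3 (Failure for three worlds).** Take the structure of Example 1 with $Z\in\{0,1,2\}$ and binary $U,V$. In the cyclic list of outcomes $(z;uv)$
$$(0;00),\quad(0;11),\quad(1;10),\quad(1;00),\quad(2;01),$$
consecutive entries clash. Three pairwise non-clashing outcomes, one from each world, can therefore include at most two entries. A joint distribution of the three worlds without clashes thus implies Bonet's inequality [8],
$$P(U{=}V|Z{=}0)+P(V{=}0|Z{=}1)+P(U{=}0,V{=}1|Z{=}2)\le2 .\tag{8}$$
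There is a quantum model for which the left-hand side equals $(3+\sqrt2)/2$ [9, 10].

These examples determine how far Theorem 5 extends. Call a finite undirected graph $H$ **valid** for a theory if the following holds for every causal model of that theory and every assignment of worlds to the vertices of $H$: the worlds have a joint distribution in which adjacent worlds never clash.

**Corollary 6.** *Every graph is classically valid. A graph is valid for quantum theory if and only if it is a forest. It is valid for all GPTs if and only if it has no edges.*

*Proof.* Classically, run all worlds on the same latent values. For a forest and a quantum model, root each tree and sample each world from its twin distribution with its parent, conditionally on the parent's outcome.

If $H$ has a cycle, assign to its consecutive vertices the worlds $Z=0,1,2,2,\dots,2$ of Example 3. Non-clashing outcomes of one world are equal, so validity would imply (8), which quantum theory violates. Finally, edgeless graphs are trivially valid, and Example 2 rules out an edge for GPTs. ∎

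## IV. Systematically Classifying Separations

### A. Structures with Only a GPT–Quantum Separation

When there is a global confounder, a twin distribution is itself a classical explanation.

**Theorem 7.** *Consider two worlds in a causal structure. Suppose that some latent root $\Lambda$ is a parent of every observed node, except possibly those fixed in both worlds. For distributions $P,P'$ on the outcomes of these worlds, the following are equivalent:*

1. *$P$ and $P'$ arise from one classical model;*
2. *$P$ and $P'$ arise from one quantum model;*
3. *$P$ and $P'$ satisfy the twin inequalities.*

*Proof.* Classical models are quantum, and Theorem 5 with Lemma 3 gives 2 ⇒ 3.

Assume 3, and let $\Lambda=(X,X')$ be drawn from a twin distribution. Let all other latent nodes forward the observed values they receive, so that each observed node $v$ knows the values of $\mathrm{pa}(v)$. A node fixed only in the second world outputs $X_v$, and a node fixed only in the first outputs $X'_v$. A node fixed in neither outputs $X_v$ if $\mathrm{pa}(v)$ takes the value $X_{\mathrm{pa}(v)}$, and outputs $X'_v$ otherwise.

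By induction along a topological order, the first world produces $X$. The same induction shows that the second produces $X'$. The only case to check is a node fixed in neither world with $X'_{\mathrm{pa}(v)}=X_{\mathrm{pa}(v)}$. It outputs $X_v$, which equals $X'_v$ because there is no clash. ∎

**Corollary 8.** *Every two-arm structure has $\mathcal C=\mathcal Q$. When both arms have positive probability, this set is described exactly by the twin inequalities for $P(\cdot|Z{=}0)$ and $P(\cdot|Z{=}1)$. The Crossed trial satisfies*
$$\mathcal C=\mathcal Q\subsetneq\mathcal G .$$

*Proof.* Apply Theorem 7 to the worlds $Z=0$ and $Z=1$. If one arm has probability zero, then $\Lambda$ can simply hold the outcome of the other. The strict inclusion is Example 2. ∎

The structures with $n$ copies in Example 2 are also two-arm structures. By (7), a GPT can approach the algebraic maximum of a quantum inequality in structures where quantum theory violates no classical inequality at all.

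### B. Quantum–Classical Separations Do Not Occur Alone

We now show that the opposite pattern is impossible for singly confounded structures. The reason is that a quantum kernel with any randomness can be perturbed in two opposite directions without leaving the GPT polytope.

**Lemma 9.** *For a vertex $K$ of $\mathcal K_{\mathcal G}(D)$, the following are equivalent: $K$ is quantum; all entries of $K$ are $0$ or $1$; $K$ is classical.*

*Proof.* Suppose that $K$ comes from the quantum box (1), and write $\Pi(a|s)$ for the product of projectors there. Choose an entry $p=\langle\psi|E|\psi\rangle$ of $K$, where $E$ is the corresponding product. Put
$$\phi=(E-p)\psi,\qquad \Delta(a|s)=\operatorname{Re}\langle\phi|\Pi(a|s)|\psi\rangle .$$
The array $\Delta$ has three properties:

- Its sum over $a_v$ does not depend on $s_v$.
- Its sum over all $a$ is $\operatorname{Re}\langle\phi|\psi\rangle=0$.
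- It vanishes wherever $N$ does, since $N(a|s)=0$ implies $\Pi(a|s)\psi=0$.

Hence $N\pm\varepsilon\Delta$ are boxes for small $\varepsilon>0$. Their kernels average to the vertex $K$, so both equal $K$. At the chosen entry this gives
$$0=\operatorname{Re}\langle\phi|E|\psi\rangle=p-p^2 .$$
Thus every entry of $K$ is $0$ or $1$.

Next suppose that every entry is $0$ or $1$, so that each input value $z$ yields one outcome $x(z)$ with certainty. Suppose that the parents of $v$ take the same value $s$ under the inputs $z$ and $z'$. In any box giving $K$, the marginal of $v$ at $s$ assigns probability one to both $x(z)_v$ and $x(z')_v$, so these are equal. We can therefore define functions $f_v$ sending each parent value that occurs to the corresponding output, and extend them arbitrarily. By induction along a topological order, this deterministic box reproduces $K$. So $K$ is classical, and classical kernels are quantum. ∎

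To pass from kernels to observed distributions we use the following lemma, proved in Appendix B.

**Lemma 10.** *For a singly confounded structure, two of the sets $\mathcal C,\mathcal Q,\mathcal G$ coincide if and only if the corresponding sets of kernels coincide for every district.*

**Theorem 11.** *Let $G$ be singly confounded, with arbitrary cardinalities. Then*
$$\mathcal Q(G)=\mathcal G(G)\quad\text{if and only if}\quad\mathcal C(G)=\mathcal G(G).$$
*In particular, a quantum–classical separation implies a GPT–quantum separation. Whether $G$ has a GPT–quantum separation is decidable.*

*Proof.* One direction follows from $\mathcal C\subseteq\mathcal Q\subseteq\mathcal G$. Conversely, suppose that $\mathcal Q(G)=\mathcal G(G)$. By Lemma 10, every vertex of every polytope $\mathcal K_{\mathcal G}(D)$ is quantum, and hence classical by Lemma 9. Since $\mathcal K_{\mathcal C}(D)$ is convex, it equals $\mathcal K_{\mathcal G}(D)$, and so $\mathcal C(G)=\mathcal G(G)$.

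The same lemmas show that a GPT–quantum separation exists exactly when some $\mathcal K_{\mathcal G}(D)$ has a non-integral vertex. These polytopes are explicit projections of rational polytopes, so their vertices can be enumerated. ∎

### C. Graphical Criteria

For $v$ in a district $D$, let $\mathrm{In}(v)$ be the set of inputs of $D$ that are parents of $v$. Call $D$ **nested** if the sets $\mathrm{In}(v)$ are totally ordered by inclusion and $\mathrm{In}(u)\subseteq\mathrm{In}(v)$ for every edge $u\to v$ within $D$.

**Proposition 12.** *If $D$ is nested, its three sets of kernels coincide. If $D$ is not nested and each input has cardinality at least three, they are all distinct. Consequently, a singly confounded structure with $\mathcal C=\mathcal Q\ne\mathcal G$ must contain a binary variable.*

*Proof.* If $D$ is nested, list it as $v_1,\dots,v_r$ in a topological order along which $\mathrm{In}(v_i)$ is nondecreasing. By no-signalling, the marginal of any kernel on $v_1,\dots,v_i$ depends only on the inputs in $\mathrm{In}(v_i)$. The kernel can thus be sampled sequentially, with step $i$ using the earlier outputs, the inputs in $\mathrm{In}(v_i)$, and a fresh random seed. Put all the seeds in the latent node. Then $v_i$ can carry out steps $1,\dots,i$ by itself, so the kernel is classical.

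Suppose that $D$ is not nested. By Lemma 9 and convexity, it suffices to find a quantum kernel that is not classical. There are two cases.

- Some edge $u\to v$ has an input $Z\in\mathrm{In}(u)\setminus\mathrm{In}(v)$. Run the quantum model of Example 3 on $Z,u,v$, treating any further values of $Z$ as the value $2$.
- There is no such edge. Then two non-adjacent nodes $u,v$ have incomparable input sets. Run a quantum violation of the CHSH inequality [4], with one setting taken from $\mathrm{In}(u)\setminus\mathrm{In}(v)$ and the other from $\mathrm{In}(v)\setminus\mathrm{In}(u)$.

In both cases, let the other nodes of $D$ output constants. Given a classical model for the resulting kernel, fix the unused inputs and substitute these constants into the response functions of $u$ and $v$. This gives a classical model of the instrumental or Bell scenario with the same violation, which is impossible. ∎

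We finish with a family in which all three possible patterns occur. A **trial** is a $k$-arm structure whose observed nodes, besides $Z$, are treatments $T_1,\dots,T_n$ and responses $Y_1,\dots,Y_m$. The observed parents of $T_i$ are $Z,T_1,\dots,T_{i-1}$. The observed parents of $Y_j$ form an arbitrary set $\pi_j$ of treatments.

**Theorem 13.** *Whatever the cardinalities of its treatments and responses, a trial is classified as follows.*

| Arms | The sets $\pi_1,\dots,\pi_m$ | Pattern |
|---|---|---|
| $k=2$ | totally ordered by inclusion | $\mathcal C=\mathcal Q=\mathcal G$ |
| $k=2$ | not totally ordered | $\mathcal C=\mathcal Q\subsetneq\mathcal G$ |
| $k\geq3$ | all empty | $\mathcal C=\mathcal Q=\mathcal G$ |
| $k\geq3$ | not all empty | $\mathcal C\subsetneq\mathcal Q\subsetneq\mathcal G$ |

*Proof.* The last two rows follow from Proposition 12 and Lemma 10. For $k=2$, Corollary 8 gives $\mathcal C=\mathcal Q$, and it remains to decide whether every box satisfies the twin inequalities.

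Suppose that $\pi_i$ and $\pi_j$ are incomparable. Choose $U\in\pi_i\setminus\pi_j$ and $U'\in\pi_j\setminus\pi_i$, exchanging $i$ and $j$ if necessary so that $U$ precedes $U'$. Run Example 2 with $V=Y_i$ and $W=Y_j$, making all other treatments and responses constant. With these constants included, the two events in (5) are still opposed, and their probabilities sum to $4/3$.

Now suppose that $\pi_1\subseteq\dots\subseteq\pi_m$. We prove by induction on $m$ that every kernel satisfies $K(A|0)+K(B|1)\le1$ for opposed $A,B$. Outcomes of different arms can clash only at responses, because $Z$ is a parent of every treatment. The claim is trivial if $A$ or $B$ is empty, and this covers $m=0$.

Otherwise, every element of $A$ agrees with every element of $B$ on some $\pi_j$, and hence on $\pi_1$. All elements of $A\cup B$ therefore share one value $s$ of $\pi_1$. Take a box giving $K$, and let $q(y)$ be its marginal for $Y_1$ at the parent value $s$. When $q(y)>0$, conditioning on the output $y$ leaves a box for the trial without $Y_1$. Call its kernel $K_y$.

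Let $A_y$ and $B_y$ consist of the elements of $A$ and $B$ with $Y_1=y$, with that coordinate deleted. These elements did not clash at $Y_1$, so $A_y$ and $B_y$ are opposed in the smaller trial. By induction,
$$K(A|0)+K(B|1)=\sum_{y:\,q(y)>0}q(y)\big[K_y(A_y|0)+K_y(B_y|1)\big]\le1 .\qquad∎$$

## V. Conclusions

A causal structure can distinguish quantum theory from more general theories while being unable to distinguish it from classical probability. Among singly confounded structures, exactly three of the four conceivable patterns of separation occur. The missing one is a quantum–classical separation on its own.

The examples exist because quantum theory always permits one counterfactual comparison. A bound that follows from the consistency of two worlds remains valid for quantum confounders, on any graph. The known quantum violations of bounds on causal influence with a binary instrument [25] agree with this, since intervening on the treatment adds further worlds.

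In the Crossed trial, the existence of twin distributions picks out the quantum set exactly, and no-signalling does not. Gallego *et al.* [26] found a box that violates the inequality of [13] while behaving classically across every bipartition. Wired as in Example 2, it violates (5). Bipartite information principles imposed on the source therefore cannot recover the quantum set of this structure, even though that set is classical.

Two questions remain open. The first is whether Theorem 11 extends to structures in which a node has several latent parents, where the convexity used in our proof is lost. The second is whether some graph has $\mathcal C=\mathcal Q$ for all cardinalities and $\mathcal Q\neq\mathcal G$ for some. By Proposition 12, such a graph cannot be singly confounded.

## Appendix A: Projectors for a General Quantum Causal Model

We prove Lemma 4. Give a register to each quantum edge and an ancilla to each node, and let $\psi$ be a product of fixed pure states of all of them.

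By Stinespring dilation, each latent node can be implemented by a unitary on its incoming registers, its outgoing registers and its ancilla. This unitary depends on the values of the node's observed parents. By Naimark dilation, each observed node $v$ can be implemented by a projective measurement on its incoming registers and its ancilla. Write $R_v(x)$ for the projector of the result $x_v$ when the observed parents of $v$ take their values in $x$. Different observed nodes act on disjoint registers.

For an assignment $x$, let $L(x)$ be the product of the latent unitaries in topological order, with their controls set according to $x$. In a world fixing the set $I$, the outcome $x$ has probability
$$\Big\langle\psi\Big|\,L(x)^\dagger\prod_{v\notin I}R_v(x)\;L(x)\,\Big|\psi\Big\rangle .$$
The projectors $L(x)^\dagger R_v(x)L(x)$ therefore have both required properties. It remains to check what they depend on.

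Let $S_v$ be the set of latent nodes having a directed path to $v$ through latent nodes only. This set contains the latent parents of each of its members. Unitaries of non-adjacent latent nodes act on disjoint registers and commute. We may thus write $L(x)=L'(x)L_v(x)$, where $L_v(x)$ contains the unitaries of $S_v$ and $L'(x)$ contains the others. The factor $L'(x)$ acts on no register of $v$, so
$$L(x)^\dagger R_v(x)L(x)=L_v(x)^\dagger R_v(x)L_v(x).$$
All controls of $L_v(x)$ lie in $\mathrm{pa}(v)$. The right-hand side therefore depends only on $x_v$ and $x_{\mathrm{pa}(v)}$, and for fixed $x_{\mathrm{pa}(v)}$ it forms a projective measurement. We take it as $\Pi_v(x_v|x_{\mathrm{pa}(v)})$. ∎

## Appendix B: Reduction to Districts

We prove Lemma 10. If the sets of kernels coincide, then so do the sets of distributions, by Eq. (3). The converse uses the identification of district kernels due to Tian and Pearl [27], with some care for zero probabilities.

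Let $K$ be a kernel for $D$ in the larger theory. Let every observed node outside $D$ be uniformly random and ignore its parents, and call the resulting distribution $P$. By hypothesis, $P$ is also a product of kernels from the smaller theory. Let $K'$ be the factor belonging to $D$. We show that $K=K'$.

List all observed nodes in a topological order $v_1,\dots,v_r$. For a kernel $J$ of any district, let $J^i$ be its sum over the nodes of that district that come after $v_i$. Summing in reverse order and using no-signalling shows that $J^i$ depends only on the values of $v_1,\dots,v_i$. Moreover, $J^0=1$, and $J^i=J^{i-1}$ when $v_i$ is outside the district. The marginal $P^i$ on the first $i$ nodes is therefore the product of the factors $J^i$, in either factorization of $P$.

Fix an assignment $x$. Whenever $v_i\in D$ and $P^{i-1}(x)>0$, we have
$$\frac{K^i(x)}{K^{i-1}(x)}=\frac{P^i(x)}{P^{i-1}(x)}=\frac{K'^{\,i}(x)}{K'^{\,i-1}(x)} .$$
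If $P(x)>0$, multiplying these equalities gives $K(x)=K'(x)$. Otherwise, let $i$ be the first index with $P^i(x)=0$. The same equalities give $K^i(x)=K'^{\,i}(x)$. This common value is zero, because the uniform factors in the first factorization are positive. Hence $K(x)=K'(x)=0$. ∎
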